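\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{A Note on John Simplex via Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every nonempty compact set $X\subset\mathbb{R}^d$ lies in a translate of $(d+2)T$ for some simplex $T$ with vertices in $X$. We derive this from one observation: a maximum volume simplex contains the average of its $d+1$ vertices and any one point of $X$. The factor $d+2$ is the number of points averaged. The proof needs no outer simplex, no coordinates and no computation of a dilation ratio.
\end{abstract}

\section{Introduction}
To reconstruct a linear function on a set $X\subset\mathbb{R}^d$ from costly queries, Paes Leme and Schneider \cite{PS} use a simplex $T$ with vertices in $X$ that covers $X$ after dilation and translation. They obtained the negative factor $-d$ and the positive factor $d^2$, noted the lower bound $d$, and asked whether a positive factor of order $d$ is possible. Lu \cite{Lu} showed that $d+2$ suffices. For convex bodies this bound goes back to Lagarias and Ziegler \cite{LZ}. It was also proved by Lassak \cite{La}, and again by Nevskii \cite[Theorem 3.1]{Ne}.

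The proofs in \cite{Lu,Ne} have two steps. The first is classical: if $T$ has maximum volume, then no point of $X$ is farther from the hyperplane of a facet than the opposite vertex is. The second converts these distance bounds into a dilation factor. For this, Lu reflects the vertices, builds an outer simplex from hyperplanes through the reflected points, recognizes it as a dilate of $T$, and finds the ratio from the position of the centroid on a median. Nevskii expresses barycentric coordinates as quotients of determinants and inserts them into a previously established formula for the least covering dilation about the centroid.

We keep the first step and replace the second by taking an average. We also include a short answer to the planar question settled in \cite{Lu}, based on a known example.

\section{Background}
John's theorem \cite{Jo} places a convex body in $\mathbb{R}^d$ between two concentric homothetic ellipsoids of ratio $d$. In the version for simplices, $X$ is any nonempty compact set, and a simplex is the convex hull of $d+1$ points. If $X$ lies in a hyperplane, all simplices with vertices in $X$ are degenerate. To include this case we measure volume in the affine hull of $X$. A single point is trivially covered, so we assume that this hull has dimension $k\ge1$.

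\begin{defn}
A maximum volume simplex (MVS) of $X$ is a convex hull of $k+1$ points of $X$ with the largest possible $k$-dimensional volume. We list its vertices as $v_1,\dots,v_{d+1}$, with repetitions if $k<d$.
\end{defn}

\begin{prop}
An MVS exists and has dimension $k$.
\end{prop}

\begin{proof}
The volume is continuous on the compact set $X^{k+1}$ and is positive at any affinely independent tuple.
\end{proof}

We use two elementary facts about a $k$-dimensional simplex. Its volume is base times height divided by $k$, and within its affine hull it is the intersection of the half-spaces determined by its facets.

The questions of \cite{PS} answered in \cite{Lu} are the following.

\medskip
\textbf{Question 1:} Does a positive dilation factor of order $d$ always suffice?

\textbf{Question 2:} Does the factor $2$ always suffice in the plane?

\section{$d+2$ upper bound}
Consider first a maximum volume tetrahedron of a set $X\subset\mathbb{R}^3$, and a fifth point $x\in X$. Stand the tetrahedron on any face. Three vertices are on the floor, the fourth is at some height above it, and $x$ is at most that far below it. So the average of the five points is not below the floor. The face was arbitrary, so the average lies in the tetrahedron. The general proof is the same.

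\begin{thm}[{\cite[Theorem 3.1]{Lu}}]\label{main}
Every nonempty compact set $X\subset\mathbb{R}^d$ has points $v_1,\dots,v_{d+1}$ whose convex hull $T$ satisfies
\[
X\subset(d+2)T-(v_1+\dots+v_{d+1}).
\]
\end{thm}

\begin{proof}
Let $T$ be any MVS and let $x\in X$. We must show that the average
\[
g=\frac{x+v_1+\dots+v_{d+1}}{d+2}
\]
lies in $T$. Fix a facet of $T$, and let $h$ be the signed height above it in the affine hull of $X$, positive at the opposite vertex $v$. Replacing $v$ by $x$ cannot increase the volume, so $|h(x)|\le h(v)$. Since $h$ is affine and no vertex has negative height,
\begin{equation}\label{avg}
(d+2)\,h(g)\ \ge\ h(x)+h(v)\ \ge\ 0.
\end{equation}
Thus $g$ is on the inner side of every facet, and so $g\in T$.
\end{proof}

\paragraph{Comparison with the barycentric proof.}
The shortest alternative we know is a streamlined form of Nevskii's argument; its counterpart for the factor $-d$ is written out in \cite[proof of Lemma 3.2]{GH}. One reduces to full dimension, moves the centroid of $T$ to the origin, and expands $x=\sum\lambda_iv_i$ with $\sum\lambda_i=1$. One then identifies $|\lambda_i|$ with a ratio of volumes, rewrites $x$ as $\sum(1+\lambda_i)v_i$, and adds up the new coefficients.

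That proof and ours rest on the same extremal inequality, since $h(x)+h(v)\ge0$ reads $1+\lambda_i\ge0$ in those coordinates. The saving is modest, as it must be for so short an argument. Averaging uses the inequality as it stands, so the normalization, the expansion of $x$, the formula for its coefficients and the rewriting all drop out.

The averaging step also needs less structure. Unique barycentric coordinates are special to simplices, and so is the fact that arbitrary outward parallel shifts of the facets give a dilate. Inequality \eqref{avg} uses neither. For any polytope $P$ with $m$ vertices, it shows that a translate of $(m+1)P$ covers all points of the affine hull that lie beyond each facet by at most the height of $P$ over that facet.

\section{Lower Bound $>d$ when $d=2$}
This section is independent of Theorem \ref{main}. Lu answers Question 2 negatively with a five-point set and six cases. The regular pentagon needs only two. This example is not new: its Banach--Mazur distance from the triangle is $1+\sqrt5/2>2$ (see \cite[Section 3.1]{LS}), which already settles the question. We give a direct verification for its vertex set.

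\begin{thm}
Let $X$ be the vertex set of a regular pentagon and let $T$ be a triangle with vertices in $X$. If $X\subset a+rT$ with $a\in\mathbb{R}^2$ and $r>0$, then $r\ge\sqrt5>2$.
\end{thm}

\begin{proof}
Since $X$ is not collinear, $T$ is nondegenerate. For each vertex $v$ of $T$, let $h_v$ be the affine function equal to $1$ at $v$ and to $0$ at the other two vertices. These three functions sum to $1$. For $t\in T$ we have
\[
h_v(a+rt)=h_v(a)+r\,h_v(t)-r\,h_v(0)\ge h_v(a)-r\,h_v(0).
\]
The right side is therefore a lower bound for $\min_X h_v$. Summing over $v$ gives
\begin{equation}\label{low}
r\ge1-\sum_v\min_X h_v,
\end{equation}
which is one direction of \cite[(2.5)]{Ne}. Each minimum is at most $0$, because $X$ contains the vertices of $T$.

Label the pentagon $A,B,C,D,E$ in cyclic order. Each diagonal is parallel to a side and is $\varphi=(1+\sqrt5)/2$ times as long. The two points omitted by $T$ span either a side or a diagonal, so up to symmetry there are two cases.

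\medskip
\textbf{Case 1: $T=\triangle ABC$}

From $D=A+\varphi(C-B)$ we get $h_B(D)=-\varphi$. By \eqref{low}, $r\ge1+\varphi>\sqrt5$.

\medskip
\textbf{Case 2: $T=\triangle ACD$}

From $B=C+(A-D)/\varphi$ and $E=D+(A-C)/\varphi$ we get $h_D(B)=h_C(E)=-1/\varphi$. By \eqref{low}, $r\ge1+2/\varphi=\sqrt5$.
\end{proof}

\section{Conclusion}
The $d+2$ bound says that a maximum volume simplex contains the average of its vertices and any point of $X$. In this form it follows by adding two signed heights, for every nonempty compact set, whether or not it is convex or full-dimensional. The bound, the choice of simplex and the vertex exchange come from earlier work. The contribution of this note is the averaging step that finishes the proof.

\end{document}
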